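\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\Mm}{\mathcal{M}_{\mu}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Hp}{H^{\varphi}}
\newcommand{\He}{H^{\exp}}

\begin{document}

\title{On the stability of $\varphi$-families under coarse-graining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether two densities in the same $\varphi$-family remain in a common $\varphi$-family when observations are grouped into cells. On a $\sigma$-finite, non-atomic measure space, we show that this holds for all countable partitions if and only if the $\varphi$-families are the maximal exponential families. All these groupings are continuous if and only if the manifold carries the exponential topology. The $\varphi$-function may depend on the sample point and need not be differentiable. Either property forces every Musielak--Orlicz space of the atlas to contain $\ell^{\infty}$, but neither forces $\varphi$ to be an exponential. For $\varphi$ independent of the sample point, we characterize the first property by a large-scale quasisymmetry condition on $s\mapsto\varphi^{-1}(e^{s})$. The condition admits a function of stretched-exponential growth, and excludes the Kaniadakis $\kappa$-exponential with $\kappa\neq0$.
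\end{abstract}

\section{Introduction}

Consider a $\sigma$-finite measure space $(T,\Sigma,\mu)$ without atoms. We write $L^{0}$ for the real-valued measurable functions modulo null sets, and $\E[\cdot]$ for the integral with respect to $\mu$. The probability measures with the same null sets as $\mu$ are identified with their densities, which form the set
\[
\Pm=\{p\in L^{0}:p>0,\ \E[p]=1\}.
\]
Pistone and Sempi \cite{PS} made $\Pm$ into a Banach manifold, whose connected components are the (maximal) \textit{exponential families}. Vigelis and Cavalcante \cite{VC} obtained one such manifold for every \textit{$\varphi$-function}, a convex substitute $\varphi(t,\cdot)$ for the exponential. Its components are the \textit{$\varphi$-families} $\mathcal{F}_{c}^{\varphi}$, which consist of the densities
\begin{equation}
\bphi_{c}(u)(t)=\varphi(t,c(t)+u(t)-\psi(u)u_{0}(t)),\label{eq:chart}
\end{equation}
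with $u$ in a subset of a Musielak--Orlicz space $L_{c}^{\varphi}$. This generality allows a choice of model space. For instance, $\varphi$ may grow like a power, as do the Kaniadakis $\kappa$-exponential \cite{Kan,Pis} and the functions of linear growth in \cite{New,MP}.

Suppose that $p$ and $q$ lie in the same $\varphi$-family, and that we record only the cell of a countable partition in which an observation falls. This operation, called \textit{coarse-graining}, replaces $p$ and $q$ by their histograms with respect to a fixed reference probability. Do the two histograms lie in a common $\varphi$-family? The $\varphi$-divergence of \cite{VC} is finite within a family and is set equal to $\infty$ between families. So we are asking for a very weak data-processing property: discarding information should not make a finite divergence infinite.

We prove that the answer is positive for all pairs and all partitions exactly when the $\varphi$-families are the exponential families (Theorem~\ref{thm:families}). Similarly, all coarse-grainings are continuous exactly when the topology is that of Pistone and Sempi (Theorem~\ref{thm:topology}). Both results hold for every $\varphi$-function in the sense of \cite{VC}. It follows that, if even one space $L_{c}^{\varphi}$ is separable or reflexive, then some coarse-graining splits some $\varphi$-family (Corollary~\ref{cor:linfty}).

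These results determine the families, but not the function $\varphi$. If $\varphi$ does not depend on $t$, we show that its families are the exponential ones if and only if the ratio
\[
\frac{\varphi^{-1}(e^{s+h})-\varphi^{-1}(e^{s})}{\varphi^{-1}(e^{s})-\varphi^{-1}(e^{s-h})}
\]
is bounded away from $0$ and $\infty$ for large $h$, uniformly in $s\in\R$ when $\mu$ is infinite, and uniformly in $s\geq0$ when $\mu$ is finite (Theorem~\ref{thm:qs}). This is a large-scale form of the quasisymmetry condition of Beurling and Ahlfors \cite{BA}.

The model for such statements is Chentsov's characterization of the Fisher metric by invariance \cite{Che}, extended to general sample spaces in \cite{AJLS}. There the invariance of a tensor is assumed, whereas our first hypothesis involves only a partition of $\Pm$ into subsets. For parametric deformed families, the invariant and the flat geometries are compared in \cite{AOM}, and the behavior of $q$-exponential laws under marginalization is studied in \cite{VN}. The closest non-parametric result is due to Santacroce, Siri and Trivellato \cite[Proposition 4.15]{SST}, who use Jensen's inequality to show that membership in an exponential family persists along a filtration. Their argument gives the easy direction of Theorems~\ref{thm:families} and~\ref{thm:topology}. To our knowledge, the converses and the quasisymmetry criterion are new.

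Section~\ref{sec:phi} recalls the $\varphi$-families and describes them without charts. Section~\ref{sec:exp} reviews the exponential case. The two rigidity theorems are proved in Section~\ref{sec:stab}. The explicit criterion and the examples occupy Section~\ref{sec:qs}.

\section{The $\varphi$-families and their topology\label{sec:phi}}

The definitions and facts before Lemma~\ref{lem:intrinsic}, apart from the notation $\Hp_{\lambda}$ and the two relations built from it, come from \cite[Section 4]{VC}. For Musielak--Orlicz spaces we refer to \cite{Mus}.

For $\varphi\colon T\times\R\rightarrow(0,\infty)$, write $\bphi(u)(t)=\varphi(t,u(t))$. We call $\varphi$ a \textit{$\varphi$-function} if
\begin{itemize}
\item[(a1)] $\varphi(t,\cdot)$ is convex and strictly increasing, for a.e.\ $t$;
\item[(a2)] $\varphi(t,\cdot)$ maps $\R$ onto $(0,\infty)$, for a.e.\ $t$;
\item[(a3)] $\varphi(\cdot,u)$ is measurable for each $u$;
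\item[(a4)] there is a measurable $u_{0}>0$ such that $\E[\bphi(c+\lambda u_{0})]<\infty$ whenever $\bphi(c)\in\Pm$ and $\lambda>0$.
\end{itemize}
Let $\bphi(c)\in\Pm$, and put $\Phi(t,u)=\varphi(t,c(t)+u)-\varphi(t,c(t))$ and $I_{\Phi}(v)=\E[\Phi(t,|v(t)|)]$. The space $L_{c}^{\varphi}$ consists of the $v\in L^{0}$ for which the norm
\[
\Vert v\Vert_{\Phi}=\inf\{\lambda>0:I_{\Phi}(v/\lambda)\leq1\}
\]
is finite. We have $\Vert v_{n}\Vert_{\Phi}\rightarrow0$ if and only if $I_{\Phi}(\lambda v_{n})\rightarrow0$ for every $\lambda>0$.

The functions $v$ such that $\bphi(c+\alpha v)$ is integrable for all $\alpha$ in a neighborhood of $[0,1]$ form an open convex subset $\mathcal{K}_{c}^{\varphi}$ of $L_{c}^{\varphi}$. For $u\in\mathcal{K}_{c}^{\varphi}$, exactly one number $\psi(u)$ makes \eqref{eq:chart} a probability density. This number is non-negative on
\[
\mathcal{B}_{c}^{\varphi}=\{u\in\mathcal{K}_{c}^{\varphi}:\E[u\bphi_{+}'(c)]=0\},
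\]
where $\varphi_{+}'$ is the right derivative. The $\varphi$-families $\mathcal{F}_{c}^{\varphi}=\bphi_{c}(\mathcal{B}_{c}^{\varphi})$ partition $\Pm$, and the maps $\bphi_{c}$ form an atlas. We denote the resulting topology by $\tau_{\varphi}$. It is first countable, and its connected components are the $\varphi$-families. The choice $\varphi=\exp$, $u_{0}=1$ gives the exponential families and the topology $\tau_{\exp}$.

For $a,b,\lambda>0$ we define
\[
\Hp_{\lambda}(t;a,b)=\varphi\bigl(t,\ \varphi^{-1}(t,a\vee b)+\lambda|\varphi^{-1}(t,a)-\varphi^{-1}(t,b)|\bigr),
\]
and we usually omit $t$. This expression is measurable in $t$, and continuous and symmetric in $(a,b)$. It increases with $\lambda$, and it increases when the interval between $a$ and $b$ is enlarged. Moreover, $\Hp_{\lambda}(a,b)\geq a\vee b$ and $\Hp_{\lambda}(a,a)=a$. On the cone $\Mm=\{f\in L^{0}:f>0,\ \E[f]<\infty\}$ we introduce the relations
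\begin{align*}
f\sim_{\varphi}g & \quad\text{if }\E[\Hp_{\lambda}(f,g)]<\infty\text{ for some }\lambda>0,\\
f\approx_{\varphi}g & \quad\text{if }\E[\Hp_{\lambda}(f,g)]<\infty\text{ for every }\lambda>0.
\end{align*}

Part (a) of the next lemma is the description of a family by open arcs. It is known from \cite{CP,SST} in the exponential case, and open arcs in $\varphi$-families are treated in \cite{AVVC}. We include a proof under (a1)--(a4).

\begin{lem}
\label{lem:intrinsic}Let $p,q,p_{n}\in\Pm$.
\begin{itemize}
\item[(a)] The densities $p$ and $q$ are in the same $\varphi$-family if and only if $p\sim_{\varphi}q$.
\item[(b)] We have $p_{n}\rightarrow p$ in $\tau_{\varphi}$ if and only if $\E[\Hp_{\lambda}(p,p_{n})]\rightarrow1$ for every $\lambda>0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Write $p=\bphi(c)$ and $q=\bphi(c+v)$. Then
\[
\Hp_{\lambda}(p,q)=\bphi(c+(1+\lambda)v)\vee\bphi(c-\lambda v),
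\]
so $p\sim_{\varphi}q$ means that $v\in\mathcal{K}_{c}^{\varphi}$. For $k\in\R$ and $\beta\in(0,1)$, convexity gives
\[
\bphi(c+\alpha(v+ku_{0}))\leq\beta\bphi(c+\tfrac{\alpha}{\beta}v)+(1-\beta)\bphi(c+\tfrac{\alpha k}{1-\beta}u_{0}).
\]
Taking $\beta$ close to $1$ and using (a4), we see that $\mathcal{K}_{c}^{\varphi}+\R u_{0}=\mathcal{K}_{c}^{\varphi}$. Thus $q=\bphi_{c}(u)$ implies $v=u-\psi(u)u_{0}\in\mathcal{K}_{c}^{\varphi}$.

The functional $m(v)=\E[v\bphi_{+}'(c)]/\E[u_{0}\bphi_{+}'(c)]$ is bounded on $L_{c}^{\varphi}$, because $\E[|v|\bphi_{+}'(c)]\leq I_{\Phi}(v)$. If $v\in\mathcal{K}_{c}^{\varphi}$, then $u=v-m(v)u_{0}$ is in $\mathcal{B}_{c}^{\varphi}$. By uniqueness $\psi(u)=-m(v)$, and so $q=\bphi_{c}(u)$.

(b) Write $p_{n}=\bphi(c+v_{n})$. Since
\begin{equation}
\bphi(c+\lambda|v_{n}|)\leq\Hp_{\lambda}(p,p_{n})\leq\bphi(c+(1+\lambda)|v_{n}|),\label{eq:sandwich}
\end{equation}
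the stated condition is equivalent to $\Vert v_{n}\Vert_{\Phi}\rightarrow0$. If it holds, then $v_{n}\in\mathcal{K}_{c}^{\varphi}$ for large $n$, and $\bphi_{c}^{-1}(p_{n})=v_{n}-m(v_{n})u_{0}\rightarrow0$. Conversely, let $p_{n}=\bphi_{c}(w_{n})$ with $w_{n}\rightarrow0$ in $\mathcal{B}_{c}^{\varphi}$. For each $k>0$,
\[
\E[\bphi(c+w_{n}-ku_{0})]\leq\tfrac{1}{2}(1+I_{\Phi}(2w_{n}))+\tfrac{1}{2}\E[\bphi(c-2ku_{0})]<1
\]
for large $n$, and then $0\leq\psi(w_{n})<k$. Hence $v_{n}=w_{n}-\psi(w_{n})u_{0}\rightarrow0$.
\end{proof}

\section{Markov operators and exponential families\label{sec:exp}}

A \textit{Markov operator} is a positive linear operator $\Gamma$ on $L^{1}(\mu)$ such that $\Gamma(\Pm)\subseteq\Pm$. Such an operator preserves integrals. By a \textit{partition} we mean a finite or countable partition, modulo null sets, into measurable cells of positive measure. We fix a reference density $p_{0}\in\Pm$. The \textit{coarse-graining} associated to a partition $\{A_{j}\}$ of $T$ is the Markov operator
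\[
\Pi f=\sum_{j}\frac{\E[f\one_{A_{j}}]}{\E[p_{0}\one_{A_{j}}]}\,p_{0}\one_{A_{j}}.
\]
If $\mu$ is a probability and $p_{0}=1$, then $\Pi$ averages over each cell.

For the exponential function we have
\[
\He_{\lambda}(a,b)=a^{1+\lambda}b^{-\lambda}\vee b^{1+\lambda}a^{-\lambda},
\]
that is, $\He_{\lambda}(e^{s-h},e^{s})=e^{s+\lambda h}$ for $h\geq0$. The following is the standard data-processing argument (compare \cite[Proposition 4.15]{SST}).

\begin{prop}
\label{pro:exp}Every Markov operator maps each exponential family into an exponential family, and is continuous for $\tau_{\exp}$.
\end{prop}

\begin{proof}
The function $\He_{\lambda}$ is convex and positively homogeneous, so it is the supremum of countably many linear forms $\alpha a+\beta b$. If $\He_{\lambda}(p,q)$ is integrable, each of these forms satisfies $\alpha\Gamma p+\beta\Gamma q\leq\Gamma(\He_{\lambda}(p,q))$. Therefore
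\[
1\leq\E[\He_{\lambda}(\Gamma p,\Gamma q)]\leq\E[\He_{\lambda}(p,q)],
\]
and Lemma~\ref{lem:intrinsic} applies.
\end{proof}

\section{Stability under coarse-graining\label{sec:stab}}

Replace $\mu$ by $p_{0}\cdot\mu$, each $f\in\Mm$ by $f/p_{0}$, and $\varphi$ by $\varphi/p_{0}$. This preserves the spaces $L_{c}^{\varphi}$, the parametrizations, and the integrals of $\Hp_{\lambda}$. By homogeneity it also preserves the integrals of $\He_{\lambda}$. Hence \emph{in this section we assume, without loss of generality, that $\mu(T)=1$ and $p_{0}=1$}.

Given a sequence of finite measurable functions, one can delete a set of arbitrarily small measure so that each function is bounded on what remains. We call a measurable set \textit{tame} if each of the functions $t\mapsto\Hp_{n}(t;1/n,n)$, $n\geq1$, is bounded on it. Subsets and finite unions of tame sets are tame, and $T$ is an increasing union of tame sets, up to a null set. If $f$ and $g$ are bounded and bounded away from zero on a tame set, then each $\Hp_{\lambda}(f,g)$ is bounded there.

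Let $\bowtie$ stand for one of the symbols $\sim$ and $\approx$. We say that $\bowtie_{\varphi}$ is \textit{stable} if $f\bowtie_{\varphi}g$ implies $\Pi f\bowtie_{\varphi}\Pi g$, for all $f,g\in\Mm$ and all partitions with tame cells.

\begin{lem}
\label{lem:cone}If every coarse-graining maps each $\varphi$-family into a $\varphi$-family, then $\sim_{\varphi}$ is stable. If every coarse-graining is continuous for $\tau_{\varphi}$, then $\approx_{\varphi}$ is stable.
\end{lem}

\begin{proof}
Take $f,g\in\Mm$ and a partition with tame cells, and let $U_{n}$ be the union of the first $n$ cells. On each $U_{n}$ the function $\Hp_{\lambda}(\Pi f,\Pi g)$ is bounded, so we may suppose that the partition is infinite. Choose $U=U_{n_{0}}$ with $\E[(f+g)\one_{T\setminus U}]<1$. Let $p,q\in\Pm$ be constant on $U$ and equal to $f,g$ outside $U$.

If $f\sim_{\varphi}g$, then $p\sim_{\varphi}q$. The first hypothesis gives $\Pi p\sim_{\varphi}\Pi q$. These functions agree with $\Pi f,\Pi g$ outside $U$, whence $\Pi f\sim_{\varphi}\Pi g$.

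If $f\approx_{\varphi}g$, define $p_{n}\in\Pm$ for $n\geq n_{0}$ to be constant on $U$, equal to $f$ on $U_{n}\setminus U$, and equal to $g$ outside $U_{n}$. The constants converge to the value of $p$ on $U$. By dominated convergence, $\E[\Hp_{\lambda}(p,p_{n})]\rightarrow1$ for every $\lambda$. The second hypothesis gives $\Pi p_{n}\rightarrow\Pi p$. So, for each $\lambda$, some $\Hp_{\lambda}(\Pi p,\Pi p_{n})$ is integrable. It agrees with $\Hp_{\lambda}(\Pi f,\Pi g)$ outside $U_{n}$, whence $\Pi f\approx_{\varphi}\Pi g$.
\end{proof}

Averaging a pair of values over a larger cell, on the rest of which both functions are negligible, multiplies both values by a common factor $\theta\leq1$. Accordingly, we call a pair of positive numbers $(\delta,\varepsilon)$ \textit{admissible at $t$} if there is a constant $C\geq1$ such that
\begin{equation}
\Hp_{\delta}(t;\theta a,\theta b)\leq C\bigl(\theta\Hp_{\varepsilon}(t;a,b)+1\bigr),\qquad\text{for all }a,b>0\text{ and }\theta\in(0,1].\label{eq:adm}
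\end{equation}
Admissibility persists if $\delta$ decreases or $\varepsilon$ increases. It can be tested on rational $a,b$ and rational $\theta<1$, so it is a measurable condition on $t$.

The next proof places violations of \eqref{eq:adm} on disjoint sets. This device is classical for Musielak--Orlicz spaces \cite[\S 8]{Mus}, and was applied to condition (a4) in \cite{VAC}.

\begin{lem}
\label{lem:pointwise}If $\sim_{\varphi}$ is stable, then at a.e.\ $t$, for every $\varepsilon$ there is an admissible pair $(\delta,\varepsilon)$. If $\approx_{\varphi}$ is stable, then at a.e.\ $t$, for every $\delta$ there is an admissible pair $(\delta,\varepsilon)$.
\end{lem}

\begin{proof}
Suppose that the conclusion fails. By monotonicity, there are a tame set $S$ of positive measure and pairs $(\delta_{n},\varepsilon_{n})$ that are admissible at no point of $S$. In the first case $(\delta_{n},\varepsilon_{n})=(1/n,\varepsilon)$ with $\varepsilon$ fixed. In the second case $(\delta_{n},\varepsilon_{n})=(\delta,n)$ with $\delta$ fixed.

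Split $S$ into disjoint sets $S_{n}$ of positive measure. For $t\in S_{n}$, the failure of \eqref{eq:adm} and continuity provide rationals $a,b>0$ and $\theta,\sigma\in(0,1)$ such that
\begin{equation}
\Hp_{\delta_{n}}\bigl(t;\theta a+(1-\theta)\sigma,\,\theta b+(1-\theta)\sigma\bigr)>\frac{w(t)}{\mu(S_{n})},\qquad\text{where }w(t)=\theta\Hp_{\varepsilon_{n}}(t;a,b)+1.\label{eq:violate}
\end{equation}
We take the first such quadruple in a fixed enumeration, which makes the choice measurable. Since $1\leq w<\infty$ and $\mu$ is non-atomic, the integral of $w$ over some subset of $S_{n}$ equals $\mu(S_{n})$. Shrinking this subset, we obtain a set $S_{n}'$ with
\[
\tfrac{1}{2}\mu(S_{n})\leq\E[w\one_{S_{n}'}]\leq\mu(S_{n}),
\]
which is a finite disjoint union of cells $D$, on each of which $(a,b,\theta,\sigma)$ is constant.

By Lyapunov's convexity theorem, each $D$ contains a set $A$ with
\[
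\mu(A)=\theta\mu(D)\qquad\text{and}\qquad\E[\Hp_{\varepsilon_{n}}(a,b)\one_{A}]=\theta\,\E[\Hp_{\varepsilon_{n}}(a,b)\one_{D}].
\]
Set $(f,g)=(a,b)$ on $A$ and $(f,g)=(\sigma,\sigma)$ on $D\setminus A$. Outside $\bigcup_{n}S_{n}'$, set $f=g=1$. Then
\[
\E[\Hp_{\varepsilon_{n}}(f,g)\one_{S_{n}'}]\leq\E[w\one_{S_{n}'}]\leq\mu(S_{n}),
\]
and the right side is summable in $n$. Also, $f$ and $g$ take finitely many values on each of the tame sets $S_{n}'$. Hence $f,g\in\Mm$, with $f\sim_{\varphi}g$ in the first case and $f\approx_{\varphi}g$ in the second.

Complete the cells $D$ to a partition of $T$ with tame cells. On $D$, the values of $\Pi f$ and $\Pi g$ are the two arguments on the left side of \eqref{eq:violate}. Thus
\[
\E[\Hp_{\delta_{n}}(\Pi f,\Pi g)\one_{S_{n}'}]\geq\tfrac{1}{2},\qquad\text{for every }n.
\]
So $\E[\Hp_{\lambda}(\Pi f,\Pi g)]=\infty$ for all $\lambda$ in the first case, and for $\lambda=\delta$ in the second. This contradicts stability.
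\end{proof}

We now study \eqref{eq:adm} at a fixed point $t$. Put
\[
L(s)=\varphi^{-1}(t,e^{s})-\varphi^{-1}(t,1)\qquad\text{and}\qquad N(r)=-L(-r).
\]
These are increasing homeomorphisms of $\R$ that fix $0$, and
\begin{equation}
L\bigl(\log\Hp_{\lambda}(e^{s-h},e^{s})\bigr)=L(s)+\lambda[L(s)-L(s-h)],\qquad\text{for }h\geq0.\label{eq:log}
\end{equation}
Inequality \eqref{eq:adm} only lets us move the interval $[s-h,s]$ to the left. Nevertheless it yields bounds in both directions. For the upper bound we bring the interval in from $+\infty$, and for the lower bound we move it to the negative half-line.

\begin{lem}
\label{lem:onevar}Let $(\delta,\varepsilon)$ be admissible at $t$, with constant $C$.
\begin{itemize}
\item[(a)] We have $\Hp_{\delta}\leq C(\He_{2\varepsilon}+1)$.
\item[(b)] For every $M>1$ there is $K>1$ such that $N(Kr)\geq MN(r)$ for all large $r$.
\item[(c)] Let $\eta>0$, and suppose that for every large $h$ there is $r\geq\eta h$ with $N(r+h)\geq(1+2/\delta)N(r)$. Then $\He_{\eta}\leq C'(\Hp_{\varepsilon}+1)$ for some constant $C'$.
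\end{itemize}
\end{lem}

\begin{proof}
(a) The inequality is trivial for equal arguments. Fix $h>0$. We claim that
\begin{equation}
L(x+2\varepsilon h)-L(x)\geq\varepsilon[L(x)-L(x-h)]\label{eq:far}
\end{equation}
for arbitrarily large $x$. Otherwise the opposite inequality holds on a half-line $[x_{0},\infty)$. But, as $R\rightarrow\infty$,
\begin{align*}
\int_{x_{0}}^{R}[L(x+2\varepsilon h)-L(x)]dx & =\int_{R}^{R+2\varepsilon h}L(x)dx+O(1)\geq2\varepsilon hL(R)+O(1),\\
\int_{x_{0}}^{R}[L(x)-L(x-h)]dx & =\int_{R-h}^{R}L(x)dx+O(1)\leq hL(R)+O(1).
\end{align*}
So $L$ would be bounded above, which is false. Given $s$, choose $x\geq s$ satisfying \eqref{eq:far}. By \eqref{eq:log}, $\Hp_{\varepsilon}(e^{x-h},e^{x})\leq e^{x+2\varepsilon h}$. Now \eqref{eq:adm} with $\theta=e^{s-x}$ gives $\Hp_{\delta}(e^{s-h},e^{s})\leq C(e^{s+2\varepsilon h}+1)$.

(b) Put $k=2+2\varepsilon$. By (a), both $\Hp_{\delta}(1,e^{r})$ and $\Hp_{\delta}(e^{-r},1)$ are at most $e^{kr}$ for large $r$. In terms of $L$, this reads
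\begin{equation}
(1+\delta)L(r)\leq L(kr)\qquad\text{and}\qquad\delta N(r)\leq L(kr).\label{eq:growth}
\end{equation}
Next we bound $L$ by $N$. Given $r>0$, define $h>0$ by $\varepsilon N(h)=L(r)$, so that $\Hp_{\varepsilon}(e^{-h},1)=e^{r}$. Then \eqref{eq:adm} with $\theta=e^{-r}$ gives $\Hp_{\delta}(e^{-r-h},e^{-r})\leq2C$, that is,
\[
\delta N(r+h)-(1+\delta)N(r)\leq L(\log2C).
\]
Since $N(r+h)\geq N(h)=L(r)/\varepsilon$, there is a constant $C_{1}$ with $L(r)\leq C_{1}N(r)$ for large $r$. Combining this with \eqref{eq:growth}, we get for large $r$ and every $j\geq1$
\[
C_{1}N(k^{j+1}r)\geq L(k^{j+1}r)\geq(1+\delta)^{j}L(kr)\geq(1+\delta)^{j}\delta N(r).
\]
It suffices to take $K=k^{j+1}$ with $j$ large.

(c) There is $h_{0}>0$ such that, for $h\geq h_{0}$, the number $r$ in the hypothesis exists and satisfies $N(r)\geq L(\log2C)$. Then
\[
\delta N(r+h)-(1+\delta)N(r)\geq N(r)\geq L(\log2C),
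\]
which means that $\Hp_{\delta}(e^{-r-h},e^{-r})\geq2C$. If $s\geq-r$, we apply \eqref{eq:adm} with $\theta=e^{-r-s}$ and obtain $\theta\Hp_{\varepsilon}(e^{s-h},e^{s})\geq1$. Hence
\[
\Hp_{\varepsilon}(e^{s-h},e^{s})\geq e^{s+r}\geq e^{s+\eta h}.
\]
If $s<-r$, then $e^{s+\eta h}\leq1$. Finally, for $0\leq h<h_{0}$ we have $e^{s+\eta h}\leq e^{\eta h_{0}}\Hp_{\varepsilon}(e^{s-h},e^{s})$.
\end{proof}

The constants in Lemma~\ref{lem:onevar} depend on $t$, so its inequalities cannot be integrated over $T$. We make them uniform on one half of $T$, and use stability again to reach the other half.

\begin{prop}
\label{pro:rigid}If $\bowtie_{\varphi}$ is stable, then it coincides with $\bowtie_{\exp}$ on $\Mm$.
\end{prop}

\begin{proof}
\textit{Step 1: comparison at a point.} Let $t$ satisfy the conclusion of Lemma~\ref{lem:pointwise}, and consider the inequalities
\begin{equation}
\Hp_{\delta}(t;\cdot,\cdot)\leq C(\He_{\varepsilon}+1)\qquad\text{and}\qquad\He_{\delta}\leq C(\Hp_{\varepsilon}(t;\cdot,\cdot)+1).\label{eq:compare}
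\end{equation}

In the case of $\sim$, we claim that for every $\varepsilon$ they hold with some $\delta$ and $C$. Choose an admissible pair $(\delta_{1},\varepsilon/2)$, and take $K$ from Lemma~\ref{lem:onevar}(b) with $M=1+2/\delta_{1}$. The hypothesis of Lemma~\ref{lem:onevar}(c) holds with $\eta=1/K$ and $r=h/K$, because $N(r+h)\geq N(Kr)$. Parts (a) and (c) give \eqref{eq:compare} with $\delta=\min(\delta_{1},1/K)$.

In the case of $\approx$, we claim that for every $\delta$ they hold with some $\varepsilon$ and $C$. Take $K$ from Lemma~\ref{lem:onevar}(b) with $M=2$, and an integer $j\geq K\delta$. For large $h$ we have $N((\delta+j)h)\geq2N(\delta h)$. Hence one of the numbers $r=(\delta+i)h$, with $i=0,\dots,j-1$, satisfies $N(r+h)\geq2^{1/j}N(r)$. Choose $\delta_{1}\geq\delta$ with $1+2/\delta_{1}\leq2^{1/j}$, and then an admissible pair $(\delta_{1},\varepsilon_{1})$. Part (a), and part (c) with $\eta=\delta$, give \eqref{eq:compare} with $\varepsilon=2\varepsilon_{1}$.

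\textit{Step 2: comparison on half of the space.} For each integer $k\geq1$, let $n_{k}(t)$ be the least positive integer $n$ such that \eqref{eq:compare} holds with $C=n$ and with $(\delta,\varepsilon)=(1/n,1/k)$ in the first case, or $(\delta,\varepsilon)=(k,n)$ in the second. These functions are measurable and a.e.\ finite. So there is a tame set $G$ with $\mu(G)=\frac{1}{2}$ on which each $n_{k}$ is bounded.

We say that a relation holds \textit{on a set} if the defining integrals, restricted to that set, are finite. By the choice of $G$,
\begin{equation}
f\bowtie_{\varphi}g\text{ on }G\quad\Longleftrightarrow\quad f\bowtie_{\exp}g\text{ on }G,\qquad\text{for all }f,g\in\Mm.\label{eq:onG}
\end{equation}

\textit{Step 3: the other half.} It remains to prove the same equivalence on $G'=T\setminus G$. By symmetry we may replace $f,g$ by $f\wedge g,f\vee g$, and so assume $f\leq g$. Partition $G'$ into tame cells $A_{j}$ on which
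\[
a_{j}\leq f<2a_{j}\qquad\text{and}\qquad b_{j}\leq g<2b_{j},
\]
where $a_{j}\leq b_{j}$ are integer powers of $2$. Partition $G$ into cells $B_{j}$ with $\mu(B_{j})=\mu(A_{j})$. Let $\Pi$ be the coarse-graining with the tame cells $A_{j}\cup B_{j}$.

Multiplying the arguments of $\He_{\lambda}$ by numbers in $[\frac{1}{4},4]$ changes its value by a factor of at most $4^{1+2\lambda}$. In particular, $\E[\He_{\lambda}(f,g)\one_{G'}]$ is finite if and only if
\[
Z_{\lambda}=\sum_{j}\mu(A_{j})\He_{\lambda}(a_{j},b_{j})
\]
is finite.

Suppose that $f\bowtie_{\varphi}g$ on $G'$. Let $(f',g')$ equal $(f,g)$ on $G'$ and $(a_{j},a_{j})$ on $B_{j}$. Then $f',g'\in\Mm$ and $f'\bowtie_{\varphi}g'$. By stability and \eqref{eq:onG}, we have $\Pi f'\bowtie_{\exp}\Pi g'$ on $G$. On $B_{j}$,
\[
a_{j}\leq\Pi f'\leq2a_{j}\qquad\text{and}\qquad\tfrac{1}{2}b_{j}\leq\Pi g'\leq2b_{j}.
\]
So $\E[\He_{\lambda}(\Pi f',\Pi g')\one_{G}]$ is comparable to $Z_{\lambda}$, and $f\bowtie_{\exp}g$ on $G'$.

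Conversely, suppose that $f\bowtie_{\exp}g$ on $G'$. Now let $(f',g')$ equal $(a_{j},a_{j})$ on $A_{j}$ and $(a_{j},4b_{j})$ on $B_{j}$. Again $f',g'\in\Mm$, and comparison with $Z_{\lambda}$ shows that $f'\bowtie_{\exp}g'$ on $G$. By \eqref{eq:onG}, and since $f'=g'$ on $G'$, we get $f'\bowtie_{\varphi}g'$. Stability gives $\Pi f'\bowtie_{\varphi}\Pi g'$. On $A_{j}$,
\[
\Pi f'=a_{j}\leq f\leq g\leq2b_{j}\leq\Pi g'.
\]
Thus $\Hp_{\lambda}(f,g)\leq\Hp_{\lambda}(\Pi f',\Pi g')$ on $G'$, and $f\bowtie_{\varphi}g$ on $G'$.
\end{proof}

The last ingredient is that $\approx_{\varphi}$ determines the topology. The argument is adapted from Krasnosel'ski\u{\i}'s theorem on the continuity of superposition operators (see \cite{AZ}).

\begin{lem}
\label{lem:top}Let $\varphi$ and $\chi$ be $\varphi$-functions such that $f\approx_{\varphi}g$ implies $f\approx_{\chi}g$ on $\Mm$. Then convergence in $\tau_{\varphi}$ implies convergence in $\tau_{\chi}$ to the same limit.
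\end{lem}

\begin{proof}
Suppose that $p_{n}\rightarrow p$ in $\tau_{\varphi}$ but not in $\tau_{\chi}$. By Lemma~\ref{lem:intrinsic}, after passing to a subsequence there are $\lambda,\eta>0$ with
\[
\E[\Hp_{n}(p,p_{n})-p]\leq2^{-n}\qquad\text{and}\qquad\E[H_{\lambda}^{\chi}(p,p_{n})-p]>\eta.
\]
Let $g_{n}=p_{n}$ on a set that is tame for $\varphi$ and on which $p$ and $p_{n}$ are bounded and bounded away from zero. Let $g_{n}=p$ elsewhere. By monotone convergence, the set can be chosen so that both inequalities remain true for $g_{n}$. Then, for every $m\geq1$,
\[
W_{m}=\sum_{n}\bigl(\Hp_{m}(p,g_{n})-p\bigr)
\]
is integrable. Indeed, the terms with $n<m$ are bounded, and the others have integral at most $2^{-n}$. In particular $\Hp_{1}(p,g_{n})\rightarrow p$ a.e., and the first inequality in \eqref{eq:sandwich} gives $g_{n}\rightarrow p$ a.e.

The non-negative functions $F_{n}=H_{\lambda}^{\chi}(p,g_{n})-p$ therefore tend to $0$ a.e. So $\sup_{n}F_{n}(t)$ is attained at a first index $n(t)$. Put $g(t)=g_{n(t)}(t)$. From $\Hp_{m}(p,g)\leq p+W_{m}$ we get $g\in\Mm$ and $p\approx_{\varphi}g$. Hence $p\approx_{\chi}g$, so that $\sup_{n}F_{n}$ is integrable. Dominated convergence gives $\E[F_{n}]\rightarrow0$, a contradiction.
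\end{proof}

We collect these results in two theorems. They hold for any $\sigma$-finite, non-atomic $\mu$, any reference density $p_{0}$, and any $\varphi$-function.

\begin{thm}
\label{thm:families}The following are equivalent:
\begin{itemize}
\item[(i)] every coarse-graining maps each $\varphi$-family into a $\varphi$-family;
\item[(ii)] every Markov operator maps each $\varphi$-family into a $\varphi$-family;
\item[(iii)] the $\varphi$-families coincide with the exponential families;
\item[(iv)] the relations $\sim_{\varphi}$ and $\sim_{\exp}$ coincide on $\Mm$.
\end{itemize}
\end{thm}

\begin{thm}
\label{thm:topology}The following are equivalent:
\begin{itemize}
\item[(i)] every coarse-graining is continuous for $\tau_{\varphi}$;
\item[(ii)] every Markov operator is continuous for $\tau_{\varphi}$;
\item[(iii)] $\tau_{\varphi}=\tau_{\exp}$;
\item[(iv)] the relations $\approx_{\varphi}$ and $\approx_{\exp}$ coincide on $\Mm$.
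\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:families} and~\ref{thm:topology}]
Lemma~\ref{lem:cone} and Proposition~\ref{pro:rigid} give (i)$\Rightarrow$(iv). The implication (iv)$\Rightarrow$(iii) follows from Lemma~\ref{lem:intrinsic}(a) in the first theorem, and from Lemma~\ref{lem:top}, applied in both directions, in the second. Proposition~\ref{pro:exp} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate.
\end{proof}

Since the families are the connected components, the conditions of Theorem~\ref{thm:topology} imply those of Theorem~\ref{thm:families}. Example~\ref{exa:different} shows that the converse is false. Already the weaker conditions restrict the model spaces.

\begin{cor}
\label{cor:linfty}Assume the conditions of Theorem~\ref{thm:families}. Then for a.e.\ $t$ there is $\alpha>0$ such that $\varphi(t,u)\geq\exp(u^{\alpha})$ for large $u$. Moreover, whenever $\bphi(c)\in\Pm$, the space $L_{c}^{\varphi}$ contains an isomorphic copy of $\ell^{\infty}$. In particular, it is neither separable nor reflexive.
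\end{cor}

\begin{proof}
By Lemma~\ref{lem:cone} the relation $\sim_{\varphi}$ is stable, so at a.e.\ $t$ we have \eqref{eq:compare} with $\varepsilon=1$ and some $\delta$. Evaluate the second inequality at $(1,e^{r})$. By \eqref{eq:log}, we obtain $L((1+\frac{\delta}{2})r)\leq2L(r)$ for large $r$. Hence $L$ grows at most like a power, which is the first assertion.

The rest is the usual construction for a function that violates the $\Delta_{2}$-condition. Since $\Phi(t,\cdot)$ grows faster than every power, the ratio $\Phi(t,2k)/\Phi(t,k)$ is unbounded along the positive integers. Take disjoint sets $S_{n}$ of positive measure. For $t\in S_{n}$, let $k(t)$ be the least positive integer $k$ with
\[
\Phi(t,k)\geq1\qquad\text{and}\qquad\Phi(t,2k)\geq2\Phi(t,k)/\mu(S_{n}).
\]
By non-atomicity there is $S_{n}'\subseteq S_{n}$ such that $v_{n}=k\one_{S_{n}'}$ satisfies $I_{\Phi}(v_{n})=\mu(S_{n})$. Then $\sum_{n}I_{\Phi}(v_{n})\leq1$ and $I_{\Phi}(2v_{n})\geq2$. The supports are disjoint, so the pointwise sums satisfy
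\[
\tfrac{1}{2}\Vert x\Vert_{\infty}\leq\Bigl\Vert\sum_{n}x_{n}v_{n}\Bigr\Vert_{\Phi}\leq\Vert x\Vert_{\infty},\qquad\text{for all }x\in\ell^{\infty}.\qedhere
\]
\end{proof}

\section{Quasisymmetry\label{sec:qs}}

In this section $\varphi$ does not depend on $t$, and $\mu$ is again an arbitrary $\sigma$-finite, non-atomic measure. We keep the notation $L(s)=\varphi^{-1}(e^{s})-\varphi^{-1}(1)$ and $N(r)=-L(-r)$. For $J=\R$ or $J=[0,\infty)$, we say that $\varphi$ satisfies \textit{condition $Q(J)$} if there are $M\geq1$ and $h_{0}>0$ such that
\begin{equation}
\frac{1}{M}\leq\frac{L(s+h)-L(s)}{L(s)-L(s-h)}\leq M,\qquad\text{for all }s\in J\text{ and }h\geq h_{0}.\label{eq:qs}
\end{equation}
Only the midpoint $s$ is required to lie in $J$. Thus $Q([0,\infty))$ also restricts the decay of $\varphi$ at $-\infty$, since for $s=0$ it gives
\begin{equation}
M^{-1}N(r)\leq L(r)\leq MN(r),\qquad\text{for }r\geq h_{0}.\label{eq:tails}
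\end{equation}

\begin{lem}
\label{lem:nec}Suppose that $\sim_{\varphi}$ and $\sim_{\exp}$ coincide on $\Mm$. Then $\varphi$ satisfies $Q(\R)$ if $\mu(T)=\infty$, and $Q([0,\infty))$ if $\mu(T)<\infty$.
\end{lem}

\begin{proof}
Put $\iota=0$ and $J=\R$ in the first case, and $\iota=1$ and $J=[0,\infty)$ in the second. Let $(\chi,\omega)$ be either $(\varphi,\exp)$ or $(\exp,\varphi)$. We claim that for every $\varepsilon$ there are $\delta$ and $C\geq1$ with
\begin{equation}
H_{\delta}^{\chi}\leq C(H_{\varepsilon}^{\omega}+\iota).\label{eq:dom}
\end{equation}
Otherwise we find $a_{n},b_{n}>0$ with
\[
m_{n}:=H_{1/n}^{\chi}(a_{n},b_{n})>2^{n}(H_{\varepsilon}^{\omega}(a_{n},b_{n})+\iota).
\]
In both cases there are disjoint sets $A_{n}$, for all large $n$, with $\mu(A_{n})=1/m_{n}$. Let $(f,g)=(a_{n},b_{n})$ on $A_{n}$, and $f=g=p_{0}$ elsewhere. Then $f\sim_{\omega}g$ holds and $f\sim_{\chi}g$ fails. This proves the claim.

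We evaluate \eqref{eq:dom} at $(e^{s-h},e^{s})$ with $s\in J$. There $\iota\leq e^{s}\leq H_{\varepsilon}^{\omega}$, so that $H_{\delta}^{\chi}\leq2CH_{\varepsilon}^{\omega}$. For $(\chi,\omega,\varepsilon)=(\varphi,\exp,\frac{1}{2})$, formula \eqref{eq:log} gives
\[
L(s)+\delta[L(s)-L(s-h)]\leq L(s+\tfrac{1}{2}h+\log2C).
\]
For $h\geq2\log2C$, this implies the lower bound in \eqref{eq:qs}.

For $(\chi,\omega,\varepsilon)=(\exp,\varphi,1)$, with new $\delta$ and $C$, we get $L(s+\delta h-\log2C)\leq2L(s)-L(s-h)$. Hence, for $h\geq\frac{2}{\delta}\log2C$,
\[
L(s+\tfrac{\delta}{2}h)-L(s-h)\leq2[L(s)-L(s-h)].
\]
We iterate this inequality with the left endpoint $s-h$ kept fixed. If $(1+\frac{\delta}{2})^{k}\geq2$, then $k$ steps give $L(s+h)-L(s-h)\leq2^{k}[L(s)-L(s-h)]$, which implies the upper bound.
\end{proof}

\begin{lem}
\label{lem:suf}If $\varphi$ satisfies $Q(\R)$, then $\sim_{\varphi}$ and $\approx_{\varphi}$ coincide with $\sim_{\exp}$ and $\approx_{\exp}$, respectively. If $\varphi$ satisfies $Q([0,\infty))$ and $\mu(T)<\infty$, then $\sim_{\varphi}$ coincides with $\sim_{\exp}$.
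\end{lem}

\begin{proof}
Assume $Q(J)$. For $s\in J$ and $x\geq h_{0}$, condition \eqref{eq:qs} at the midpoint $s+x$ gives
\[
1+\frac{1}{M}\leq\frac{L(s+2x)-L(s)}{L(s+x)-L(s)}\leq1+M.
\]
We iterate this and use \eqref{eq:qs} once at $s$. For each $k\in\mathbb{Z}$ we obtain positive constants $\alpha_{k},\beta_{k}$ such that
\begin{equation}
\alpha_{k}\leq\frac{L(s+2^{k}h)-L(s)}{L(s)-L(s-h)}\leq\beta_{k},\qquad\text{for }s\in J\text{ and }h\geq h_{k}:=h_{0}\max(1,2^{-k}).\label{eq:dyadic}
\end{equation}
We can take $\alpha_{k}=M^{-1}(1+M^{-1})^{k}$ for $k\geq0$, and $\beta_{k}=M(1+M^{-1})^{k}$ for $k\leq0$. Thus $\alpha_{k}\rightarrow\infty$ as $k\rightarrow\infty$, and $\beta_{k}\rightarrow0$ as $k\rightarrow-\infty$.

By \eqref{eq:log}, inequality \eqref{eq:dyadic} says that $\Hp_{\alpha_{k}}\leq\He_{2^{k}}\leq\Hp_{\beta_{k}}$ at $(e^{s-h},e^{s})$. For $0\leq h<h_{k}$, all three quantities are at least $e^{s}$, and by monotonicity in $h$ the first two are at most $C_{k}e^{s}$, where $C_{k}=\exp(2^{k}h_{k})$. Consequently,
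\begin{equation}
\Hp_{\alpha_{k}}(a,b)\leq C_{k}\He_{2^{k}}(a,b)\quad\text{and}\quad\He_{2^{k}}(a,b)\leq C_{k}\Hp_{\beta_{k}}(a,b),\qquad\text{if }\log(a\vee b)\in J.\label{eq:twosided}
\end{equation}
For $J=\R$ this proves the first assertion.

Now let $J=[0,\infty)$ and $\mu(T)<\infty$. We still have to treat $a=e^{-r}$ and $b=e^{-x}$ with $0<x\leq r$. Given $\varepsilon\in(0,1]$, choose $k<0$ such that $\eta=2^{k}$ satisfies $4\eta\leq\varepsilon$, and such that $(1+2M)\beta_{k}\leq\varepsilon$. Put $\delta=\alpha_{k}/M$. For $r<h_{k}$, both $\Hp_{\delta}(a,b)$ and $\He_{\eta}(a,b)$ are bounded by a constant. For $r\geq h_{k}$, inequalities \eqref{eq:tails} and \eqref{eq:dyadic} with $s=0$ give
\[
\alpha_{k}N(r)\leq L(\eta r)\leq\beta_{k}N(r)\qquad\text{and}\qquad\delta N(r)\leq N(\eta r)\leq M\beta_{k}N(r).
\]
If $x\geq\eta r$, then $\He_{\eta}(a,b)\leq1$. Also $\delta N(r)-(1+\delta)N(x)\leq0$, so that $\Hp_{\delta}(a,b)\leq1$. If $x<\eta r$, then $-x+4\eta(r-x)\geq\eta r$, and therefore
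\[
\Hp_{\delta}(a,b)\leq\Hp_{\alpha_{k}}(a,1)\leq e^{\eta r}\leq\He_{\varepsilon}(a,b).
\]
In the same case,
\[
\varepsilon N(r)-(1+\varepsilon)N(x)\geq(\varepsilon-2M\beta_{k})N(r)\geq\beta_{k}N(r)\geq L(\eta r),
\]
and therefore $\Hp_{\varepsilon}(a,b)\geq e^{\eta r}\geq\He_{\eta}(a,b)$. Together with \eqref{eq:twosided}, these estimates show that $\Hp_{\delta}\leq C(\He_{\varepsilon}+1)$ and $\He_{\eta}\leq C(\Hp_{\varepsilon}+1)$ everywhere, for some constant $C$. As $\mu$ is finite, the two relations coincide.
\end{proof}

Combining these two lemmas with Theorems~\ref{thm:families} and~\ref{thm:topology}, we arrive at the criterion.

\begin{thm}
\label{thm:qs}Let $\varphi$ be a $\varphi$-function that does not depend on $t$.
\begin{itemize}
\item[(a)] If $\mu(T)=\infty$, then the $\varphi$-families are the exponential families if and only if $\varphi$ satisfies $Q(\R)$. This is also equivalent to $\tau_{\varphi}=\tau_{\exp}$.
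\item[(b)] If $\mu(T)<\infty$, then the $\varphi$-families are the exponential families if and only if $\varphi$ satisfies $Q([0,\infty))$. Condition $Q(\R)$ implies in addition that $\tau_{\varphi}=\tau_{\exp}$.
\end{itemize}
\end{thm}

For such functions, stability of the families can be tested on a single map.

\begin{cor}
Let $\varphi$ be independent of $t$, and a $\varphi$-function for Lebesgue measure on $[0,1]$ and on $[0,1]^{2}$. The marginalization $p\mapsto\int_{0}^{1}p(\cdot,y)dy$ maps each $\varphi$-family on the square into a $\varphi$-family on the interval if and only if $\varphi$ satisfies $Q([0,\infty))$.
\end{cor}

\begin{proof}
Under $Q([0,\infty))$ the families on both spaces are exponential, and the proof of Proposition~\ref{pro:exp} applies to marginalization.

Conversely, let $\{A_{j}\}$ be a partition of $[0,1]$, and take $p_{0}=1$. Choose measurable maps $\gamma_{j}\colon[0,1]\rightarrow[0,1]$ that carry Lebesgue measure to the uniform distribution on $A_{j}$. For a density $p$ on $[0,1]$, put $\widetilde{p}(x,y)=p(\gamma_{j}(y))$ for $x\in A_{j}$. The pair $(\widetilde{p},\widetilde{q})$ has the same joint distribution as $(p,q)$, so $p\sim_{\varphi}q$ implies $\widetilde{p}\sim_{\varphi}\widetilde{q}$. The marginal of $\widetilde{p}$ is $\Pi p$. Hence condition (i) of Theorem~\ref{thm:families} holds on $[0,1]$, and Theorem~\ref{thm:qs}(b) gives $Q([0,\infty))$.
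\end{proof}

In each of the following examples $\varphi(u+\lambda)\leq e^{\lambda}\varphi(u)$ for $\lambda>0$, because $L(s)-s$ is non-decreasing. So (a4) holds with $u_{0}=1$.

\begin{example}
Define $\varphi$ by
\[
\varphi^{-1}(x)=\log x+\tfrac{1}{3}(\log x)^{3}.
\]
The derivative of $\varphi^{-1}$ at $x=e^{s}$ is $(1+s^{2})e^{-s}$, which is decreasing, so $\varphi$ is convex. The ratio in \eqref{eq:qs} equals
\[
\frac{1+s^{2}+sh+h^{2}/3}{1+s^{2}-sh+h^{2}/3}.
\]
Since $|sh|\leq\frac{\sqrt{3}}{2}(s^{2}+h^{2}/3)$, condition $Q(\R)$ holds with $M=14$. Thus $\varphi$ has the same families and the same topology as the exponential function, although $\log\varphi(u)$ is asymptotic to $(3u)^{1/3}$ as $u\rightarrow\infty$.
\end{example}

\begin{example}
\label{exa:different}Let $\mu(T)=1$, and define $\varphi$ as the inverse of the concave function
\[
\varphi^{-1}(x)=\log x-\sum_{n\geq1}2^{n}(1-e^{2^{n}}x)^{+}.
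\]
For $r\geq0$ we have $L(r)=r$ and $r\leq N(r)\leq3r$. So $Q([0,\infty))$ holds with $M=3$, and the $\varphi$-families are the exponential families.

Take a partition with $\mu(A_{n})=2^{-n}$, and put $g=e^{-2^{n}}$ and $f=g/2$ on $A_{n}$. Then $f\approx_{\exp}g$. On $A_{n}$ we have $\varphi^{-1}(g)\geq-3\cdot2^{n}$ and $\varphi^{-1}(g)-\varphi^{-1}(f)\geq2^{n-1}$. Hence $\Hp_{8}(f,g)\geq\varphi(2^{n})=e^{2^{n}}$ there, and $f\approx_{\varphi}g$ fails. By Theorem~\ref{thm:topology}, some coarse-graining is discontinuous for $\tau_{\varphi}$, although every Markov operator maps families into families.
\end{example}

\begin{example}
For $\kappa\in(0,1]$, the Kaniadakis exponential and its inverse are
\[
\exp_{\kappa}(u)=\bigl(\kappa u+\sqrt{1+\kappa^{2}u^{2}}\bigr)^{1/\kappa}\qquad\text{and}\qquad\ln_{\kappa}(x)=\frac{x^{\kappa}-x^{-\kappa}}{2\kappa}.
\]
Since $\exp_{\kappa}(u)$ is asymptotic to $(2\kappa u)^{1/\kappa}$, Corollary~\ref{cor:linfty} shows that some coarse-graining splits one of its families. The same conclusion holds for the variable $\kappa$-exponential of \cite{VC}.

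For constant $\kappa$ there is an explicit instance. Let $\mu(T)=1$ and $p_{0}=1$. Take a partition with $\mu(D_{n})=2^{-n}$, and sets $A_{n}\subseteq D_{n}$ with $\mu(A_{n})=4^{-n}$. For $n\geq2$, put $(p,q)=(1,n)$ on $A_{n}$, and $p=q=2^{-n}$ on $D_{n}\setminus A_{n}$. On $D_{1}$, let $p$ and $q$ be the positive constants that make them probability densities. With $\varphi=\exp_{\kappa}$ we have $\Hp_{\lambda}(1,n)\leq(1+\lambda)^{1/\kappa}n$. So $p\approx_{\varphi}q$, and $p$ and $q$ lie in the same family.

On $D_{n}$, for $n\geq2$, the histograms satisfy $\Pi p\leq2^{1-n}$ and $\Pi q\geq n2^{-n}$. Hence
\[
\Hp_{\lambda}(\Pi p,\Pi q)\geq\exp_{\kappa}\bigl((1+\lambda)\ln_{\kappa}(n2^{-n})-\lambda\ln_{\kappa}(2^{1-n})\bigr)=(1+o(1))\lambda^{1/\kappa}2^{n-1}
\]
on $D_{n}$, as $n\rightarrow\infty$. The integral diverges for every $\lambda>0$, so $\Pi p$ and $\Pi q$ lie in different families.
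\end{example}

\begin{thebibliography}{99}

\bibitem{AOM} S.~Amari, A.~Ohara, and H.~Matsuzoe. Geometry of deformed exponential families: invariant, dually-flat and conformal geometries. \textit{Physica A}, 391:4308--4319, 2012.

\bibitem{AVVC} L.~H.~F. de Andrade, F.~L.~J. Vieira, R.~F. Vigelis, and C.~C. Cavalcante. Mixture and exponential arcs on generalized statistical manifold. \textit{Entropy}, 20(3):147, 2018.

\bibitem{AZ} J.~Appell and P.~P. Zabrejko. \textit{Nonlinear Superposition Operators}. Cambridge University Press, 1990.

\bibitem{AJLS} N.~Ay, J.~Jost, H.~V. L\^{e}, and L.~Schwachh\"{o}fer. Information geometry and sufficient statistics. \textit{Probab. Theory Related Fields}, 162:327--364, 2015.

\bibitem{BA} A.~Beurling and L.~Ahlfors. The boundary correspondence under quasiconformal mappings. \textit{Acta Math.}, 96:125--142, 1956.

\bibitem{CP} A.~Cena and G.~Pistone. Exponential statistical manifold. \textit{Ann. Inst. Statist. Math.}, 59:27--56, 2007.

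\bibitem{Che} N.~N. Chentsov. \textit{Statistical Decision Rules and Optimal Inference}. Translations of Mathematical Monographs 53. American Mathematical Society, 1982.

\bibitem{Kan} G.~Kaniadakis. Statistical mechanics in the context of special relativity. \textit{Phys. Rev. E}, 66:056125, 2002.

\bibitem{MP} L.~Montrucchio and G.~Pistone. A class of non-parametric deformed exponential statistical models. arXiv:1709.01430, 2017.

\bibitem{Mus} J.~Musielak. \textit{Orlicz Spaces and Modular Spaces}. Lecture Notes in Mathematics 1034. Springer, 1983.

\bibitem{New} N.~J. Newton. An infinite-dimensional statistical manifold modelled on Hilbert space. \textit{J. Funct. Anal.}, 263:1661--1681, 2012.

\bibitem{Pis} G.~Pistone. $\kappa$-exponential models from the geometrical viewpoint. \textit{Eur. Phys. J. B}, 70:29--37, 2009.

\bibitem{PS} G.~Pistone and C.~Sempi. An infinite-dimensional geometric structure on the space of all the probability measures equivalent to a given one. \textit{Ann. Statist.}, 23:1543--1561, 1995.

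\bibitem{SST} M.~Santacroce, P.~Siri, and B.~Trivellato. New results on mixture and exponential models by Orlicz spaces. \textit{Bernoulli}, 22(3):1431--1447, 2016.

\bibitem{VAC} R.~F. Vigelis, L.~H.~F. de Andrade, and C.~C. Cavalcante. Conditions for the existence of a generalization of R\'{e}nyi divergence. arXiv:2008.04466, 2020.

\bibitem{VC} R.~F. Vigelis and C.~C. Cavalcante. On $\varphi$-families of probability distributions. \textit{J. Theoret. Probab.}, 26:870--884, 2013. arXiv:1105.1118.

\bibitem{VN} C.~Vignat and J.~Naudts. Stability of families of probability distributions under reduction of the number of degrees of freedom. arXiv:cond-mat/0404516, 2004.

\end{thebibliography}

\end{document}
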